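# How many features does feature learning add?

Claude

*Autonomous unpublished manuscript*

## Abstract

A large gradient step replaces the isotropic Gaussian weights of a two-layer network by Gaussian weights with a spiked covariance $\boldsymbol\Gamma$. We determine, in fixed dimension, how this changes the number of kernel eigenvalues above a vanishing threshold. Once the threshold is divided by $\sqrt{\det\boldsymbol\Gamma}$, that number is multiplied by the normalized mean central section of the covariance ellipsoid. This factor does not depend on the activation. It is the same for ReLU, ELU, tanh, sigmoid, softplus, SiLU, erf and GELU, although their eigenvalues decay at very different speeds. For a spike of strength $B\ll d$ it is approximately $\sqrt{1+B}$. It follows that the ratio of the $j$-th eigenvalues after and before the step has a finite limit for ReLU, but diverges for the six smooth activations above. We also exhibit a Lipschitz activation for which the step changes the power-law exponent of the spectrum.

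## 1 Introduction

The complexity of a kernel method at resolution $\varepsilon$ is measured by the number of eigenvalues of its integral operator that exceed $\varepsilon$. These are the features that survive a ridge penalty of size $\varepsilon$. In a two-layer network the kernel changes during training, and so does this number.

Lobo, Loureiro, Tran-Thanh and Liu (2026) model one large gradient step by a change of the weight distribution from $\mathcal N(0,\boldsymbol I_d/d)$ to $\mathcal N(0,\boldsymbol\Gamma/d)$, where $\boldsymbol\Gamma$ has a rank-one spike. They describe the top and linear eigenspaces of the new operator $T_1$ for ReLU. For general Lipschitz activations they compare $T_1$ with the initial operator $T_0$ through

$$c\,\lambda_j(T_0)\le\lambda_j(T_1)\le C_\varepsilon\,\lambda_j(T_0)+\varepsilon,$$

and infer that the two spectra decay at the same rate. Because of the additive $\varepsilon$, however, the upper bound gives no information as $j\to\infty$. The ratio of the two weight densities is unbounded, so a change of measure does not remove this term. We are led to the following question:

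> *By what factor does a gradient step multiply the number of features, and how does this factor depend on the activation?*

We compute the factor and find that it is common to a large class of activations. The contributions are as follows.

**1. A counting law independent of the activation.** In Section 3 we show that the factor is an explicit geometric constant $V(\boldsymbol\Gamma)$ (Theorem 1). This holds for every covariance and requires no assumption on the decay of the eigenvalues.

**2. An equivalence between weight scale and harmonic degree.** In Section 4 we explain why the activation drops out. Multiplying the weights by $\varrho$ acts on high-degree spherical harmonics like dividing the degree by $\varrho$ (Theorem 2). Applying this direction by direction gives a Weyl formula (Theorem 3).

**3. Three behaviours of individual eigenvalues.** In Section 5 we show that $\lambda_j(T_1)/\lambda_j(T_0)$ converges for ReLU (Corollary 4) and diverges for the usual smooth activations (Theorem 5). For one Lipschitz activation it grows like a power of $j$ (Theorem 6). The decay rate is therefore not preserved in general.

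### 1.1 Related works

The effect of one or two gradient steps on finite feature matrices has been studied in the proportional regime (Ba et al., 2022; Moniri et al., 2024; Moniri and Hassani, 2026). Those works concern outliers and risk, whereas we study the tail of the population spectrum. On the uniform sphere that tail is accessible through spherical harmonics (Bach, 2017; Murray et al., 2023; Holzmüller and Schölpple, 2025). For anisotropic Gaussian data, the sharp results of Paquette et al. (2026) and Rizzi et al. (2026) treat polynomial activations or kernels.

The closest results are Weyl laws for integral operators. Widom (1963, 1964) treats translation-invariant kernels, and Birman and Solomyak (1970) treat kernels with a homogeneous singularity on the diagonal. Velikanov and Yarotsky (2021) apply the latter theory to ReLU networks. Li et al. (2024) study the order of decay of dot-product kernels under bounded changes of density on the sphere. The ReLU case of our law is within reach of these methods, and we include it for comparison. For activations such as tanh or GELU, the kernel is analytic, is not translation invariant, and does not reduce to the sphere. We know of no earlier counting law that covers them.

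Two tools are borrowed. Lemma B.1 is a weighted form of the energy-delay inequality for causal filters (Robinson, 1962). Lemma B.3 is a spherical dimension count in the spirit of Landau and Pollak (1962).

## 2 Problem Setting and Preliminaries

Let $\rho_{\mathcal X}=\mathcal N(0,\boldsymbol I_d)$. For a positive definite matrix $\boldsymbol\Gamma$, let $T_{\boldsymbol\Gamma}$ be the integral operator on $L^2(\rho_{\mathcal X})$ with kernel

$$k_{\boldsymbol\Gamma}(x,x')=\mathbb E_{w\sim\mathcal N(0,\boldsymbol\Gamma/d)}\big[\sigma(\langle w,x\rangle)\,\sigma(\langle w,x'\rangle)\big],$$

and let $T_0=T_{\boldsymbol I_d}$.

Two covariances arise in the rank-one model of a step of size $\eta$ (Lobo et al., 2026, Section 3). Conditionally on the training sample, the updated weights are exactly Gaussian, with $\boldsymbol\Gamma=\boldsymbol I_d+B\,\hat w\hat w^\top$ for a unit vector $\hat w$ and $B$ of order $\eta^2/d$. Averaging over the sample gives a covariance of the form $A\boldsymbol I_d+B\,w^*w^{*\top}$, which defines their operator $T_1$. Our results apply to both.

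**Assumption 1.** There is an angle $\vartheta\in(0,\pi/2)$ for which the following hold.

1. **(Analyticity in a sector)** The functions $\sigma(t)$ and $\sigma(-t)$, $t>0$, extend holomorphically to $|\arg z|<\vartheta$, where they are bounded by $C(1+|z|)$.
2. **(Nonlinearity)** $\sigma$ is not almost everywhere equal to an affine function.
3. **(Dimension)** $d>1+\pi/\vartheta$.

Nothing is required at the origin. ReLU, leaky ReLU, ELU, tanh, sigmoid, softplus and SiLU admit every $\vartheta<\pi/2$, so $d\ge4$ suffices. For erf and GELU one can take $\vartheta=\pi/4$, so $d\ge6$ suffices.

**Notation.** For a compact positive operator $T$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the counting function and the effective dimension are

$$N(T;\varepsilon)=\#\{j:\lambda_j>\varepsilon\},\qquad \mathrm{df}(T;\varepsilon)=\sum_j\frac{\lambda_j}{\lambda_j+\varepsilon}.$$

We put $L=\log(1/\varepsilon)$. The symbol $\sim$ means that the ratio tends to one, and $\preceq$ is the operator order. We write $d\omega$ for the uniform probability measure on $\mathbb S^{d-1}$, $|W|$ for the measure of a subset, and $\mathcal Y_k$ for the spherical harmonics of degree $k$. The Gegenbauer polynomial $P_k$ is normalized by $P_k(1)=1$, and $\Gamma(\cdot)$ is Euler's function. Constants $c,C>0$ may depend on $d$, $\sigma$, $\boldsymbol\Gamma$ and other fixed parameters. All spectral limits are taken with $d$ and $\boldsymbol\Gamma$ fixed.

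## 3 Feature learning as a stretching of the spectrum

Define

$$V(\boldsymbol\Gamma)=\int\frac{d\omega}{\|\boldsymbol\Gamma^{-1/2}\omega\|^{d-1}}=\sqrt{\det\boldsymbol\Gamma}\int\frac{d\omega}{\|\boldsymbol\Gamma^{1/2}\omega\|}.\tag{1}$$

To see that the two expressions agree, integrate $\|w\|^{-1}e^{-w^\top\boldsymbol\Gamma^{-1}w/2}$ in polar coordinates, before and after the substitution $w=\boldsymbol\Gamma^{1/2}y$. The second expression is the mean volume of the central hyperplane sections of $\{w:w^\top\boldsymbol\Gamma^{-1}w\le1\}$, relative to those of the unit ball. It is one of the dual volumes of Lutwak (1975).

The main result is the following, with the proof deferred to Appendix C.3.

**Theorem 1.** *Under Assumption 1, for every positive definite $\boldsymbol\Gamma$,*

$$\lim_{\varepsilon\to0}\frac{N\big(T_{\boldsymbol\Gamma};\,\varepsilon/\sqrt{\det\boldsymbol\Gamma}\big)}{N(T_0;\varepsilon)}=V(\boldsymbol\Gamma).$$

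*The same limit holds with $\mathrm{df}$ in place of $N$.*

Thus the step stretches the index of the eigenvalues by $V(\boldsymbol\Gamma)$ and divides their values by $\sqrt{\det\boldsymbol\Gamma}$.

**Remark (dependence on the step size).** For $\boldsymbol\Gamma=\boldsymbol I_d+B\,\hat w\hat w^\top$, equation (1) gives

$$V=\sqrt{1+B}\int\frac{d\omega}{\sqrt{1+B\omega_1^2}}=\sqrt{1+B}\,\Big(1-\frac B{2d}+O\Big(\frac{B^2}{d^2}\Big)\Big),\tag{2}$$

with an absolute implied constant. So $V$ is of order $\eta/\sqrt d$ when $\sqrt d\lesssim\eta\ll d$. The case $A\neq1$ follows from $V(A\boldsymbol\Gamma)=A^{(d-1)/2}V(\boldsymbol\Gamma)$.

**Remark (anisotropic data).** The initial kernel under inputs $\mathcal N(0,\boldsymbol\Sigma)$ has the same eigenvalues as $T_{\boldsymbol\Sigma}$. Theorem 1 therefore also describes the effect of an arbitrary input covariance.

## 4 Feature learning as a rescaling of the harmonic degree

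### 4.1 The radial operators

Along each ray, an anisotropic Gaussian density is a dilation of the isotropic one. For an even function $\varrho:\mathbb S^{d-1}\to(0,1]$, put

$$p_\varrho(r\omega)=(2\pi)^{-d/2}e^{-r^2/(2\varrho(\omega)^2)}.$$

Let $T[\varrho]$ be the operator on $L^2(\rho_{\mathcal X})$ with kernel $\int\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)p_\varrho(w)\,dw$. It is increasing in $\varrho$. Its nonzero eigenvalues are the squared singular values of the kernel $p_1(x)^{1/2}\sigma(\langle x,w\rangle)p_\varrho(w)^{1/2}$ with respect to Lebesgue measure.

Write $x=e^u\omega$. Multiplying functions by a constant times $e^{du/2}$ identifies $L^2(\mathbb R^d)$ unitarily with $L^2(\mathbb R)\otimes L^2(\mathbb S^{d-1})$. Set

$$\chi(u)=(2\pi)^{-d/4}e^{-e^{2u}/4},\qquad\Omega(v)=e^{(d-1)v/2}+e^{(d+3)v/2}.$$

For a function $b$, let $H[b]$ be the operator on $L^2(\mathbb R)$ with kernel $\chi(u)\,b(u+u')\,\chi(u')$, and let $Q[b]=H[b]^*H[b]$. Since $\Omega(u+u')\le\Omega(u)\Omega(u')$ and $\chi\Omega\in L^2$,

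$$\|H[b]\|_{\rm HS}\le C\sup_v|b(v)|/\Omega(v).\tag{3}$$

By the Funk–Hecke formula, $T[\varrho]$ has the same nonzero eigenvalues as $m_\varrho\mathcal Qm_\varrho$, where

$$\mathcal Q=\bigoplus_kQ[b_k]\otimes I_{\mathcal Y_k},\qquad b_k(v)=\mathrm{area}(\mathbb S^{d-1})\,e^{dv/2}\int\sigma(e^v\omega_1)P_k(\omega_1)\,d\omega,$$

and $m_\varrho$ is multiplication by $\chi(u-\log\varrho(\omega))/\chi(u)\in(0,1]$.

### 4.2 The Weyl formula

At large degree, the operators $Q[b_k]$ are governed by two one-parameter families, one for each parity. The proof is in Appendix C.1.

**Theorem 2.** *Under Assumption 1 there are functions $g_0,g_1$ with $|g_\nu|\le C\Omega$ such that the operators $Q_\nu(t)=Q[g_\nu(\cdot-\log t)]$, $t\ge1$, have the following properties.*

1. *$Q_\nu(t)$ is decreasing in $t$ and tends to zero in norm.*
2. *For constant $\varrho\in(0,1]$, the operator $m_\varrho Q_\nu(t)m_\varrho$ is unitarily equivalent to $Q_\nu(t/\varrho)$.*
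3. *For each $\delta\in(0,1)$ and all large $k\equiv\nu\pmod 2$, with $\kappa=k+d/2$,*

$$Q_\nu(\kappa e^{\delta})-Ce^{-c\kappa}I\preceq Q[b_k]\preceq Q_\nu(\kappa e^{-\delta})+Ce^{-c\kappa}I.$$

The error in part 3 is exponentially small in the degree. This is what allows the argument to reach the very small eigenvalues of analytic kernels. Define

$$\mathcal M(\varepsilon)=\frac1{(d-2)!}\sum_{\nu=0}^1\int_1^\infty N(Q_\nu(t);\varepsilon)\,t^{d-2}\,dt.$$

The next theorem is proved in Appendix C.2.

**Theorem 3.** *Under Assumption 1, for every continuous even $\varrho:\mathbb S^{d-1}\to(0,1)$,*

$$N(T[\varrho];\varepsilon)\sim\mathcal M(\varepsilon)\int\varrho^{d-1}\,d\omega\qquad(\varepsilon\to0).$$

**Remark.** The activation enters only through $\mathcal M$, and the weight distribution only through the integral. The exponent $d-1$ appears because there are on the order of $k^{d-1}$ harmonics of degree at most $k$.

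## 5 Examples under particular activations

### 5.1 ReLU

For ReLU, the stretching of the index and the division of the values compete. The proof is in Appendix C.4.

**Corollary 4.** *For $\sigma(t)=\max(0,t)$ and $d\ge4$,*

$$\lim_{j\to\infty}\frac{\lambda_j(T_{\boldsymbol\Gamma})}{\lambda_j(T_0)}=\frac{V(\boldsymbol\Gamma)^{(d+2)/(d-1)}}{\sqrt{\det\boldsymbol\Gamma}}.$$

**Remark.** Take $\boldsymbol\Gamma=\boldsymbol I_d+B\,\hat w\hat w^\top$ with $1\ll B\ll d$. By (2), the limit is $1-(1+o(1))B/(2d)$. The two effects almost cancel, and the tail eigenvalues decrease slightly.

### 5.2 Smooth activations

For smooth activations the division becomes negligible and only the stretching remains. The proof is in Appendix C.5.

**Theorem 5.** *Let $d\ge6$ and let $\sigma$ be tanh, sigmoid, softplus, SiLU, erf or GELU. Then*

$$\lim_{\varepsilon\to0}\frac{N(T_{\boldsymbol\Gamma};\varepsilon)}{N(T_0;\varepsilon)}=\lim_{\varepsilon\to0}\frac{\mathrm{df}(T_{\boldsymbol\Gamma};\varepsilon)}{\mathrm{df}(T_0;\varepsilon)}=V(\boldsymbol\Gamma).$$

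*If $\boldsymbol\Gamma\succeq\boldsymbol I_d$ and $\boldsymbol\Gamma\ne\boldsymbol I_d$, then $\lambda_j(T_{\boldsymbol\Gamma})/\lambda_j(T_0)\to\infty$.*

**Remark.** The spike that leaves the limiting feature count of ReLU almost unchanged multiplies that of GELU or softplus by about $\sqrt{1+B}$.

### 5.3 A Lipschitz activation with a changing exponent

The activation below is entire, bounded and $2$-Lipschitz, so it satisfies the activation assumption of Lobo et al. (2026). It shows that the growth bound in a sector cannot simply be dropped from Assumption 1. The proof is in Appendix C.6.

**Theorem 6.** *Let $\sigma(t)=e^{-t}\sin(e^t)$. For every $d$ and every positive definite $\boldsymbol\Gamma$,*

$$\lambda_j(T_{\boldsymbol\Gamma})=j^{-\alpha+o(1)},\qquad\alpha=1+\frac2d+\frac1{\sqrt{d\,\|\boldsymbol\Gamma\|_{\rm op}}}.$$

In particular, every positive spike strictly lowers the decay exponent.

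## 6 Conclusion

For a large class of activations, a change of weight covariance acts on the tail of the spectrum through two numbers, $V(\boldsymbol\Gamma)$ and $\sqrt{\det\boldsymbol\Gamma}$. Both matter for ReLU, and only the first matters for the usual smooth activations. We have not quantified how small $\varepsilon$ must be in terms of $d$, so the results do not describe thresholds polynomial in $1/d$. The dimension condition in Assumption 1 is used to control lower-order terms, and we do not know whether it is necessary.

## A Properties of the radial kernels

Assumption 1 is in force in Appendices A, B and C.1–C.3.

### A.1 A Mellin representation

For $\nu\in\{0,1\}$ and $t>0$, put $\sigma_\nu(t)=\frac12(\sigma(t)+(-1)^\nu\sigma(-t))$. Define $M_\nu$ on two vertical lines by

$$M_\nu(s)=\int_0^\infty\frac{\sigma_\nu(t)}{1+t^2}\,t^{-s-1}dt\quad(\operatorname{Re}s=-\tfrac12),\qquad M_\nu(s)=\int_0^\infty\frac{t^2\sigma_\nu(t)}{1+t^2}\,t^{-s-1}dt\quad(\operatorname{Re}s=\tfrac32).$$

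Rotating the ray of integration gives $|M_\nu(s)|\le Ce^{-\vartheta'|\operatorname{Im}s|}$ for every $\vartheta'<\vartheta$. By Mellin inversion, $\sigma_\nu(t)=\frac1{2\pi i}\int t^sM_\nu(s)\,ds$, where the integral runs upward along both lines.

For $\operatorname{Re}s>-1$ we have the classical formula

$$\int|\omega_1|^s\operatorname{sgn}(\omega_1)^kP_k(\omega_1)\,d\omega=\frac{2^{-s}\,\Gamma(d/2)\,\Gamma(s+1)}{\Gamma(1+\frac{s-k}2)\,\Gamma(\frac{s+k+d}2)}.$$

It follows from Rodrigues' formula and $k$ integrations by parts when $\operatorname{Re}s>k$, and by analytic continuation otherwise.

Put $z=s+d/2$ and $\kappa=k+d/2$. Let $\mathcal C$ be the union of the lines $\operatorname{Re}z=(d-1)/2$ and $\operatorname{Re}z=(d+3)/2$. Applying the reflection formula to $\Gamma(1+\frac{s-k}2)$ gives, for large $k\equiv\nu\pmod2$,

$$\pm b_k(v+\log\kappa)=\int_{\mathcal C}e^{zv}U_\kappa(z)G_\nu(z)\,dz,\qquad U_\kappa(z)=\Big(\frac\kappa2\Big)^z\frac{\Gamma(\frac{\kappa-z}2)}{\Gamma(\frac{\kappa+z}2)}.\tag{4}$$

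Here the sign is $(-1)^{(k-\nu)/2}$, and

$$G_\nu(z)=c_d\,M_\nu(s)\,\Gamma(s+1)\sin\frac{\pi(\nu-s)}2$$

with a nonzero complex constant $c_d$. The function $G_\nu$ does not depend on $k$. By Stirling's formula, $|G_\nu(z)|\le Ce^{-\vartheta'|\operatorname{Im}z|}$ for every $\vartheta'<\vartheta$.

We define

$$g_\nu(v)=\int_{\mathcal C}e^{zv}G_\nu(z)\,dz.$$

For every $\vartheta'<\vartheta$, the functions $g_\nu$ and $b_k$ are holomorphic on $|\operatorname{Im}v|\le\vartheta'$ and satisfy there

$$|g_\nu(v)|+|b_k(v)|\le C\,\Omega(\operatorname{Re}v),\quad\text{uniformly in }k\ge0.\tag{5}$$

For $b_k$ this follows directly from its definition and $|P_k|\le1$.

### A.2 The factor $U_\kappa$

For large $\kappa$, the function $U_\kappa$ is holomorphic and zero-free on $|\operatorname{Re}z|\le\kappa/2$. It has modulus one on the imaginary axis, and $U_\kappa(0)=1$. The estimate $\Gamma'(y)/\Gamma(y)=\log y+O(1/|y|)$ gives

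$$(\log U_\kappa)'(z)=-\tfrac12\log(1-z/\kappa)-\tfrac12\log(1+z/\kappa)+O(1/\kappa).$$

Put $a=d/2+2$. Integrating horizontally from the imaginary axis, and radially from the origin, we obtain uniformly in large $\kappa$

$$|U_\kappa(z)|^{\pm1}\le C(1+|z|)^a\quad\text{for }|\operatorname{Re}z|\le a,\tag{6}$$

$$|\log U_\kappa(z)|\le C|z|\big(|z|^2/\kappa^2+1/\kappa\big)\quad\text{for }|z|\le\kappa/2.\tag{7}$$

### A.3 The functions $g_0$ and $g_1$ do not both vanish

Fix a large $k\equiv\nu$ and an integer $q\ge a+2$. By (6), $U_\kappa(z)/(1+z)^q$ is holomorphic and $O(|z|^{-2})$ on $0\le\operatorname{Re}z\le a$. Inside this strip it is therefore the two-sided Laplace transform of a function $h$ with $|h(y)|\le C\min(1,e^{ay})$. By (4),

$$\pm b_k(\cdot+\log\kappa)=h*(1+\partial)^qg_\nu.$$

If $g_0=g_1=0$, then $b_k=0$ for all large $k$. In that case $\sigma$ is almost everywhere a polynomial on every interval $[-\tau,\tau]$. Linear growth makes it affine, contrary to Assumption 1.

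## B Technical lemmas and their proofs

### B.1 Causal filters are contractions

**Lemma B.1.** *Let $\mu$ be a finite complex measure with compact support in $[0,\infty)$ whose Fourier transform is bounded by one. If $|b|\le C\Omega$, then $Q[\mu*b]\preceq Q[b]$.*

*Proof.* Given $f\in L^2(\mathbb R)$, put $h(u)=\int b(u+u')\chi(u')f(u')\,du'$. Then $|h|\le C\Omega$, $H[b]f=\chi h$, and $H[\mu*b]f=\chi\cdot(\mu*h)$.

On $(-\infty,y]$ we have $\mu*h=\mu*(h1_{(-\infty,y]})$. Plancherel's theorem gives

$$\int_{-\infty}^y|\mu*h|^2\le\int_{-\infty}^y|h|^2.$$

Integrating against the positive measure $-d(\chi^2)(y)$ yields $\|H[\mu*b]f\|^2\le\|H[b]f\|^2$. ∎

### B.2 Approximation of $U_\kappa$ by a short filter

**Lemma B.2.** *Fix $\delta\in(0,1)$. For all large $\kappa$ there are $\mu_\pm\in L^2[-\delta,\delta]$ whose transforms $F_\pm(z)=\int e^{-zy}\mu_\pm(y)\,dy$ are bounded by one on the imaginary axis and satisfy*

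$$|F_\pm(z)-U_\kappa(z)^{\pm1}|\le Ce^{-c\kappa}e^{\vartheta|z|/2}\qquad(z\in\mathcal C).$$

*Proof.* Write $U=U_\kappa^{\pm1}$, $n=\lfloor\beta\kappa\rfloor$ and $\Lambda=8n/\delta$. By (7), we can fix $\beta>0$ so small that $|U|\le2^n$ on $|z|\le12\Lambda$ for all large $\kappa$. Let $P$ be the Taylor polynomial of $U$ at zero of degree $n$. Cauchy's estimates give

$$|P-U|\le2^{-n}\quad(|z|\le3\Lambda),\qquad|P(z)|\le2^{n+1}\Big(\frac{|z|}{3\Lambda}\Big)^n\quad(|z|\ge3\Lambda).$$

We cut $P$ off with the Jackson kernel

$$J(\xi)=c_n\Big(\frac{\sin(\delta\xi/2n)}{\delta\xi/2n}\Big)^{2n},\qquad\int_{\mathbb R}J=1.$$

It has exponential type $\delta$, and $c_n\le1$ for large $n$. Hence $|J(\xi)|\le C(\Lambda/(4|\xi|))^{2n}$ for $|\operatorname{Im}\xi|\le a$.

Define an entire function $\phi$ by $\phi(i\xi)=\int_{-2\Lambda}^{2\Lambda}J(\xi-y)\,dy$. It takes values in $[0,1]$ on the imaginary axis. The integral of $J$ along every horizontal line is one, so on $|\operatorname{Re}z|\le a$ we have

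$$|1-\phi(z)|\le C\Lambda16^{-n}\quad(|z|\le\Lambda),\qquad|\phi(z)|\le C\Lambda16^{-n}\Big(\frac{3\Lambda}{|z|}\Big)^{2n}\quad(|z|\ge3\Lambda).$$

Thus $F=P\phi/(1+2^{-n})$ has exponential type at most $\delta$. On the imaginary axis it is square integrable and bounded by one. The Paley–Wiener theorem provides $\mu$, and the Phragmén–Lindelöf principle gives $|F(z)|\le e^{\delta|\operatorname{Re}z|}$.

Let $z\in\mathcal C$. If $|z|\le\Lambda$, the estimates above give $|F-U|\le C2^{-n}$. If $|z|>\Lambda$, then (6) gives $|F-U|\le C(1+|z|)^a\le Ce^{-\vartheta\Lambda/4}e^{\vartheta|z|/2}$. ∎

### B.3 Localization within a band of degrees

For fixed $\delta\in(0,1)$, let $\mathcal Y(K,\nu)$ be the sum of the spaces $\mathcal Y_k$ with $k\equiv\nu\pmod2$ and $K\le k+d/2<Ke^\delta$. Since $\dim\mathcal Y_k\sim2k^{d-2}/(d-2)!$,

$$\dim\mathcal Y(K,\nu)\sim\frac1{(d-2)!}\int_K^{Ke^\delta}t^{d-2}\,dt\qquad(K\to\infty).\tag{8}$$

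**Lemma B.3.** *Partition the sphere into sets $W_1,\dots,W_r$ with $W_i=-W_i$ and boundaries of measure zero. For large $K$, the space $\mathcal Y=\mathcal Y(K,\nu)$ contains mutually orthogonal subspaces $E_1,\dots,E_r$ such that*

$$\dim E_i\ge(|W_i|-\delta)\dim\mathcal Y,\qquad\|1_{W_i^c}f\|\le e^{-cK}\|f\|\quad(f\in E_i).$$

*Proof.* Fix $i$ and put $\delta'=\delta/4$. Choose a compact symmetric set $W'$ in the interior of $W_i$ with $|W'|\ge|W_i|-\delta'$. By the Weierstrass theorem there is an even polynomial $q_0:\mathbb S^{d-1}\to[0,1]$ that is at least $3/4$ on $W'$ and at most $1/4$ outside $W_i$. Put

$$q=\sum_{j\ge n/2}\binom njq_0^j(1-q_0)^{n-j},\qquad n=\lfloor\beta K\rfloor.$$

Then $0\le q\le1$. Hoeffding's inequality gives $q\le e^{-n/8}$ outside $W_i$ and $q\ge1-e^{-n/8}$ on $W'$.

Let $\mathcal Y'$ be obtained from $\mathcal Y$ by removing the degrees within $n\deg q_0$ of either end of the band. Multiplication by $q$ preserves parity and shifts degrees by at most $n\deg q_0$, so $q\mathcal Y'\subset\mathcal Y$. For small fixed $\beta$ we have $\dim\mathcal Y'\ge(1-\delta')\dim\mathcal Y$.

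The compression of $q^2$ to $\mathcal Y'$ has eigenvalues in $[0,1]$. By the addition theorem, its trace is

$$\dim\mathcal Y'\int q^2\,d\omega\ge(|W_i|-2\delta')\dim\mathcal Y'.$$

So at least $(|W_i|-3\delta')\dim\mathcal Y'$ of its eigenvalues are at least $\delta'$. Multiply the span of their eigenvectors by $q$, and call the result $\tilde E_i$. This space has the required dimension, and $\|1_{W_i^c}f\|\le Ce^{-n/8}\|f\|$ on it.

It remains to orthogonalize. The sets $W_i$ are disjoint, so the summation map $Z:\bigoplus_i\tilde E_i\to\mathcal Y$ satisfies $\|Z^*Z-I\|\le Ce^{-n/8}$. The isometry $Z(Z^*Z)^{-1/2}$ is within $Ce^{-n/8}$ of $Z$. Take $E_i$ to be the image of $\tilde E_i$ under this isometry. ∎

### B.4 Estimates for the counting functions

**Lemma B.4.** *The following hold as $\varepsilon\to0$.*

1. *$N(Q[b_k];\varepsilon)+N(Q_\nu(t);\varepsilon)\le CL^2$, uniformly in $k\ge0$ and $t\ge1$.*
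2. *$\mathcal M(\varepsilon)\ge cL^{(1+2\vartheta'/\pi)(d-1)}$ for every $\vartheta'\in(0,\vartheta)$.*
3. *$\mathcal M(\varepsilon\pm\varepsilon^4)\sim\mathcal M(\varepsilon)$.*

The proof uses parts 1 and 2 of Theorem 2, which do not depend on this lemma.

*Proof of 1.* Let $b=b_k$ or $b=g_\nu(\cdot-\log t)$. Both satisfy (5) uniformly. Restricting the kernel of $H[b]$ to $|u|\le CL$ changes it by at most $\sqrt\varepsilon/2$ in Hilbert–Schmidt norm.

Split this range into $O(L)$ intervals of length $\vartheta/4$. On each, replace $b(u+u')$ by its Taylor polynomial in $u$ of degree $n$ at the midpoint. By (5) with $\vartheta'=\vartheta/2$, the error is at most $C4^{-n}\Omega(u+u')$. Taking $n=O(L)$ gives an operator of rank $O(L^2)$ within $\sqrt\varepsilon$ of $H[b]$.

*Proof of 2.* By Appendix A.3 we can choose $g=g_\nu\not\equiv0$. Put $p=\pi/(2\vartheta')$. By (5), for suitable $C,q\ge1$ the function

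$$h(\zeta)=\frac{g(p^{-1}\log\zeta)}{C(1+\zeta)^q}$$

is holomorphic and bounded by one on the right half-plane. Fix a real $\zeta_0\ge3$ with $h(\zeta_0)\ne0$.

For $0<y\le1$, let $\mathrm{hm}_y$ be the harmonic measure of the slit $[y,2y]$ in the slit half-plane. The maximum principle gives

$$\mathrm{hm}_1(\zeta)\ge c\log\Big|\frac{\zeta+3/2}{\zeta-3/2}\Big|\qquad\text{for }|\zeta-3/2|\ge1.$$

Hence $\mathrm{hm}_y(\zeta_0)=\mathrm{hm}_1(\zeta_0/y)\ge cy$. By the two-constants theorem, $|h(\zeta_0)|\le(\max_{[y,2y]}|h|)^{cy}$. It follows that $\max_{[y,2y]}|h|\ge e^{-C/y}$.

Taking $y=16C/L$, we find $v_1=-p^{-1}\log L+O(1)$ with $|g(v_1)|\ge\varepsilon^{1/16}$. Define $u_0$ by $e^{2u_0}=L/8$, so that $\chi(u_0)^2=c\,\varepsilon^{1/16}$. Put $t_1=e^{2u_0-v_1}\asymp L^{1+1/p}$.

Let $f$ be the $L^2$-normalized indicator of $[u_0-c'\varepsilon^{1/16},u_0]$, with $c'$ small. By (5), $g'$ is bounded on $(-\infty,0]$. Therefore

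$$|\langle f,H[g(\cdot-\log t_1)]f\rangle|\ge c\,\varepsilon^{3/16}>\sqrt\varepsilon.$$

By monotonicity, $N(Q_\nu(t);\varepsilon)\ge1$ for $1\le t\le t_1$. Integrating proves the claim.

*Proof of 3.* Fix $\delta>0$ and take $\varrho=e^{-\delta}$. For small $\varepsilon$,

$$m_\varrho^2\le1-c\varepsilon^2+c\varepsilon^21_{\{u<\log\varepsilon\}}.$$

For $H=H[g_\nu(\cdot-\log t)]$ with $t\ge1$, estimate (5) gives $\|H1_{\{u<\log\varepsilon\}}\|^2\le C\varepsilon^{d-1}$. By Theorem 2(2), $Q_\nu(te^\delta)$ has the same nonzero eigenvalues as $Hm_\varrho^2H^*$. Thus

$$\lambda_j(Q_\nu(te^\delta))\le(1-c\varepsilon^2)\lambda_j(Q_\nu(t))+C\varepsilon^{d+1}.$$

Since $d\ge4$, this implies $N(Q_\nu(te^\delta);\varepsilon-\varepsilon^4)\le N(Q_\nu(t);\varepsilon+\varepsilon^4)$ for small $\varepsilon$ and all $t\ge1$. Integrating and using part 1,

$$\mathcal M(\varepsilon-\varepsilon^4)\le e^{(d-1)\delta}\mathcal M(\varepsilon+\varepsilon^4)+CL^2.$$

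The last term is negligible by part 2. The claim follows because $\mathcal M$ is nonincreasing and $\delta$ is arbitrary. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 2

Monotonicity is Lemma B.1 with $\mu$ a point mass. Convergence to zero follows from (3) and (5).

For part 2, the kernel of $H[g_\nu(\cdot-\log t)]m_\varrho$ is $\chi(u)g_\nu(u+u'-\log t)\chi(u'-\log\varrho)$. Translating $u'$ by $\log\varrho$ turns it into the kernel of $H[g_\nu(\cdot-\log(t/\varrho))]$.

For part 3, let $\tilde b$ be the left side of (4), and take $\mu_\pm$ from Lemma B.2. Then

$$\tilde b-\mu_+*g_\nu=\int_{\mathcal C}e^{zv}(U_\kappa-F_+)G_\nu\,dz,\qquad g_\nu-\mu_-*\tilde b=\int_{\mathcal C}e^{zv}(U_\kappa^{-1}-F_-)U_\kappa G_\nu\,dz.$$

By Lemma B.2, (6) and the decay of $G_\nu$, both differences are bounded by $Ce^{-c\kappa}\Omega(v)$.

The filters $\mu_\pm'=\mu_\pm(\cdot-\delta)$ are supported in $[0,2\delta]$ and satisfy the hypotheses of Lemma B.1. Since $\Omega$ is increasing, translating the two estimates gives

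$$\pm b_k=\mu_+'*g_\nu(\cdot-\log(\kappa e^{-\delta}))+O(e^{-c\kappa}\Omega),$$

$$g_\nu(\cdot-\log(\kappa e^\delta))=\pm\,\mu_-'*b_k+O(e^{-c\kappa}\Omega).$$

Apply Lemma B.1 to the convolutions and (3) to the errors. All the operators involved are uniformly bounded, so part 3 follows. ∎

### C.2 Proof of Theorem 3

We can approximate $\varrho$ uniformly from above and below by step functions on partitions as in Lemma B.3. To do so, cut at levels whose level sets have measure zero. Since $T[\varrho]$ is monotone, it suffices to treat a function with values $\varrho_i\in(0,1]$ on such sets $W_1,\dots,W_r$.

Fix $\delta\in(0,1)$. Put $K=L\log L$ and $K_l=Ke^{l\delta}$ for $l\ge0$. Then

$$e^{-cK}=o(\varepsilon^4),\qquad K^{d-1}L^2=o(\mathcal M(\varepsilon)).\tag{9}$$

The second relation follows from Lemma B.4(2) and $d>1+\pi/\vartheta$.

**Freezing the degree.** Put $t_l^+=K_le^{-\delta}$ and $t_l^-=K_le^{2\delta}$, and define

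$$\mathcal Q^\pm=\bigoplus_{l,\nu}Q_\nu(t_l^\pm)\otimes I_{\mathcal Y(K_l,\nu)}.$$

These operators are extended by zero on the low degrees $k+d/2<K$. Let $\mathcal Q_{\rm low}$ be the part of $\mathcal Q$ on those degrees. Theorem 2 gives

$$\mathcal Q^--Ce^{-cK}I\preceq\mathcal Q\preceq\mathcal Q_{\rm low}+\mathcal Q^++Ce^{-cK}I.\tag{10}$$

**Freezing the direction.** Apply Lemma B.3 in each band to obtain subspaces $E_{l,\nu,i}$, $1\le i\le r$. Let $E_{l,\nu,0}$ be their orthogonal complement in the band, and put $|W_0|=0$ and $\varrho_0=1$. For $0\le i\le r$,

$$|W_i|-\delta\le\frac{\dim E_{l,\nu,i}}{\dim\mathcal Y(K_l,\nu)}\le|W_i|+r\delta.\tag{11}$$

Let $\Pi_{l,\nu,i}$ be the projection onto $L^2(\mathbb R)\otimes E_{l,\nu,i}$, and set

$$\Pi=\sum_{l,\nu}\sum_{i\ge1}\Pi_{l,\nu,i},\qquad D=\sum_{l,\nu}\sum_{i\ge1}m_{\varrho_i}^2\Pi_{l,\nu,i}.$$

Each $m_{\varrho_i}$ is radial, so it commutes with all these projections.

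Since $|m_\varrho^2-m_{\varrho_i}^2|\le1_{W_i^c}$, Lemma B.3 gives $\|(m_\varrho^2-m_{\varrho_i}^2)\Pi_{l,\nu,i}\|\le e^{-cK_l}$. Summing, $\|m_\varrho^2\Pi-D\|\le Ce^{-cK}$. Hence $m_\varrho^2$ is within $Ce^{-cK}$ of $D+(I-\Pi)m_\varrho^2(I-\Pi)$, and

$$D-Ce^{-cK}I\preceq m_\varrho^2\preceq D+(I-\Pi)+Ce^{-cK}I.\tag{12}$$

**Counting.** For a compact positive operator $X$, the operators $m_\varrho Xm_\varrho$ and $X^{1/2}m_\varrho^2X^{1/2}$ have the same nonzero eigenvalues. We apply (10) in the first form and then (12) in the second. By (9), the errors move each eigenvalue by $o(\varepsilon^4)$.

The resulting operators are block diagonal. By Theorem 2(2), the block on $L^2(\mathbb R)\otimes E_{l,\nu,i}$ has the eigenvalues of $Q_\nu(t_l^\pm/\varrho_i)$, each repeated $\dim E_{l,\nu,i}$ times. The blocks with $i=0$ occur only in the upper bound. So do the low degrees, which contribute $O(K^{d-1}L^2)$ by Lemma B.4(1). Therefore

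$$N(T[\varrho];\varepsilon)\ge\sum_{l,\nu}\sum_{i\ge1}\dim E_{l,\nu,i}\;N\big(Q_\nu(t_l^-/\varrho_i);\varepsilon+\varepsilon^4\big),$$

$$N(T[\varrho];\varepsilon)\le\sum_{l,\nu}\sum_{i\ge0}\dim E_{l,\nu,i}\;N\big(Q_\nu(t_l^+/\varrho_i);\varepsilon-\varepsilon^4\big)+O(K^{d-1}L^2).$$

For $t\in[K_l,K_{l+1}]$ we have $t_l^-\le te^{2\delta}$ and $t_l^+\ge te^{-2\delta}$. Use (8), (11) and monotonicity to bound the sums over $l$ by integrals over $t\ge K$, and substitute $t'=te^{\pm2\delta}/\varrho_i$. Extending the new integrals down to $t'=1$ costs $O(K^{d-1}L^2)$. By (9) and Lemma B.4(3), every limit point of $N(T[\varrho];\varepsilon)/\mathcal M(\varepsilon)$ lies between

$$e^{-2(d-1)\delta}\sum_{i\ge1}(|W_i|-\delta)\varrho_i^{d-1}\qquad\text{and}\qquad e^{2(d-1)\delta}\sum_{i\ge0}(|W_i|+r\delta)\varrho_i^{d-1}.$$

Letting $\delta\to0$ completes the proof. ∎

### C.3 Proof of Theorem 1

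Choose $R>0$ with $R^2>\max(1,\|\boldsymbol\Gamma\|_{\rm op})$. Form the operators $T[\cdot]$ with the activation $\sigma(R\,\cdot/\sqrt d)$, which also satisfies Assumption 1. With $\varrho(\omega)=1/(R\|\boldsymbol\Gamma^{-1/2}\omega\|)$, a change of variables gives

$$\sqrt{\det\boldsymbol\Gamma}\;T_{\boldsymbol\Gamma}=R^d\,T[\varrho],\qquad T_0=R^d\,T[1/R].$$

By Theorem 3, the ratio of the two counting functions tends to $R^{d-1}\int\varrho^{d-1}d\omega=V(\boldsymbol\Gamma)$. Lemma B.4(2) also gives

$$N(T_0;\varepsilon)\ge cL^{(1+2\vartheta'/\pi)(d-1)}\qquad(0<\vartheta'<\vartheta).\tag{13}$$

For the effective dimension, we use

$$\mathrm{df}(T;\varepsilon)=\int_0^\infty\frac{N(T;\varepsilon y)}{(1+y)^2}\,dy.\tag{14}$$

For fixed $\varepsilon_0>0$, the range $\varepsilon y\ge\varepsilon_0$ contributes a bounded amount, whereas $\mathrm{df}(T_0;\varepsilon)\to\infty$. The limit for $N$ thus implies the limit for $\mathrm{df}$. ∎

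### C.4 Proof of Corollary 4

By homogeneity, $T_{s\boldsymbol I_d}=sT_0$ for $s>0$. Theorem 1 then reads $N(T_0;\varepsilon s^{-(d+2)/2})\sim s^{(d-1)/2}N(T_0;\varepsilon)$. Equivalently,

$$N(yT_0;\varepsilon)\sim y^{(d-1)/(d+2)}N(T_0;\varepsilon)\qquad(y>0).$$

Let $\ell$ be the claimed limit. Combining this with Theorem 1 gives $N(T_{\boldsymbol\Gamma};\varepsilon)\sim\ell^{(d-1)/(d+2)}N(T_0;\varepsilon)$. So if $0<y<\ell<y'$, then for all small $\varepsilon$,

$$N(yT_0;\varepsilon)\le N(T_{\boldsymbol\Gamma};\varepsilon)\le N(y'T_0;\varepsilon).$$

Hence $y\lambda_j(T_0)\le\lambda_j(T_{\boldsymbol\Gamma})\le y'\lambda_j(T_0)$ for all large $j$. ∎

### C.5 Proof of Theorem 5

We first show that $N(T_0;\varepsilon/2)\sim N(T_0;\varepsilon)$. Fix $s>1$. The ratio of the densities of $\mathcal N(0,s\boldsymbol I_d/d)$ and $\mathcal N(0,\boldsymbol I_d/d)$ tends to infinity with $\|w\|$. So for some $R$,

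$$4T_0\preceq s^{d/2}T_{s\boldsymbol I_d}+4T^R,$$

where $T^R$ is the part of $T_0$ that comes from weights with $\|w\|\le R$. Weyl's inequality and Theorem 1 give

$$N(T_0;\varepsilon/2)\le\big(s^{(d-1)/2}+o(1)\big)N(T_0;\varepsilon)+N(T^R;\varepsilon/4).\tag{15}$$

Write $T^R=SS^*$, where $S$ has kernel $\sigma(\langle w,x\rangle)1_{\{\|w\|\le R\}}$. Restricting to $\|x\|\le C\sqrt L$ changes $S$ by at most $\sqrt\varepsilon/4$ in Hilbert–Schmidt norm. After this restriction, $|\langle w,x\rangle|\le\tau=CR\sqrt L$. If a polynomial of degree $n$ approximates $\sigma$ on $[-\tau,\tau]$ within $\sqrt\varepsilon/4$, then $N(T^R;\varepsilon/4)\le\binom{n+d}d$. Bernstein's theorem on polynomial approximation of analytic functions gives two cases.

- Tanh, sigmoid, softplus and SiLU are holomorphic with linear growth on $|\operatorname{Im}z|\le1$. The error is at most $C\tau^2(1+1/\tau)^{-n}$, so $n=O(L^{3/2})$ suffices. The count is $O(L^{3d/2})$, while (13) holds with every exponent below $2(d-1)$.
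- Erf and GELU are entire and bounded by $Ce^{C|z|^2}$. The error is at most $e^{CL}2^{-n}$, so $n=O(L)$ suffices. The count is $O(L^d)$, while (13) holds with every exponent below $3(d-1)/2$.

Since $d\ge6$, the last term of (15) is $o(N(T_0;\varepsilon))$ in both cases. Letting $s\downarrow1$ proves the claim.

It follows that $N(yT_0;\varepsilon)\sim N(T_0;\varepsilon)$ for every $y>0$. Theorem 1 and (14) now give both limits.

Finally, if $\boldsymbol\Gamma\succeq\boldsymbol I_d$ and $\boldsymbol\Gamma\ne\boldsymbol I_d$, then $V(\boldsymbol\Gamma)>1$ by (1). For every $y>0$ we then have $N(T_{\boldsymbol\Gamma};\varepsilon)\ge N(yT_0;\varepsilon)$ for small $\varepsilon$. Hence $\lambda_j(T_{\boldsymbol\Gamma})\ge y\lambda_j(T_0)$ for large $j$. ∎

### C.6 Proof of Theorem 6

After a rotation, $\boldsymbol J=(\boldsymbol\Gamma/d)^{1/2}=\operatorname{diag}(s,\boldsymbol J')$ with $s=\sqrt{\|\boldsymbol\Gamma\|_{\rm op}/d}$. The eigenvalues of $T_{\boldsymbol\Gamma}$ are the squared singular values of the operator $S$ on $L^2(\rho_{\mathcal X})$ with kernel $\sigma(x^\top\boldsymbol Jy)$. Note that $\alpha=1+(2+1/s)/d$. Let $\tau$ be a large parameter.

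**Upper bound.** Fix $0<\beta<1/s$ and $\delta>0$. Since $\mathbb E\,e^{\beta x^\top\boldsymbol Jy}=\det(\boldsymbol I_d-\beta^2\boldsymbol J^2)^{-1/2}$, we have $\mathbb P(x^\top\boldsymbol Jy>\tau)\le Ce^{-\beta\tau}$.

Cut $\sigma$ off smoothly between $\tau$ and $\tau+1$, and restrict to $\|x\|_\infty\le\tau$. Since $|\sigma(t)|\le\min(1,e^{-t})$, the squared Hilbert–Schmidt error is at most $Ce^{-(2+\beta)\tau}$.

The $q$-th derivative of the truncated activation is bounded by $C_qe^{q\tau}$. Taylor approximation in $x$ of degree $q-1$, on cubes of side $e^{-(1+\delta)\tau}$, therefore has pointwise error at most $C_q\|y\|^qe^{-q\delta\tau}$. For large fixed $q$ this is negligible.

We obtain an approximant of rank at most $r=\lceil C\tau^de^{(1+\delta)d\tau}\rceil$. Thus

$$r\,\lambda_{2r}(T_{\boldsymbol\Gamma})\le\sum_{j>r}\lambda_j(T_{\boldsymbol\Gamma})\le Ce^{-(2+\beta)\tau}.$$

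Letting $\delta\downarrow0$ and $\beta\uparrow1/s$ gives $\lambda_j(T_{\boldsymbol\Gamma})\le j^{-\alpha+o(1)}$.

**Lower bound.** Substitute

$$x=\big(\sqrt{\tau/s}+\xi_1/\sqrt\tau,\ \xi'\big),\qquad y=\big(\sqrt{\tau/s}+\zeta_1/\sqrt\tau,\ \zeta'\big).$$

Then $e^{x^\top\boldsymbol Jy}=e^\tau\Psi_\tau(\xi,\zeta)$, where

$$\Psi_\tau=\exp\big(\sqrt s\,(\xi_1+\zeta_1)+s\xi_1\zeta_1/\tau+\xi'^\top\boldsymbol J'\zeta'\big).$$

As $\tau\to\infty$, this converges smoothly on compact sets to a function whose mixed Hessian at the origin is the invertible matrix $\boldsymbol J$.

Fix a smooth bump function $\psi$ supported in a small ball around zero. Let $Z$ be the operator on $L^2(\mathbb R^d)$ with kernel $\psi(\xi)\psi(\zeta)\Psi_\tau^{-1}\sin(e^\tau\Psi_\tau)$, and let $z_1\ge z_2\ge\cdots$ be its squared singular values. On the support of $\psi$, the Gaussian measure has density of order $\tau^{-1/2}e^{-\tau/(2s)}$ in the new coordinates. Hence

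$$\lambda_j(T_{\boldsymbol\Gamma})\ge c\,\tau^{-1}e^{-(2+1/s)\tau}z_j.$$

We use three facts about $Z$.

1. Hörmander's (1973) theorem states that a kernel $\varphi\,e^{i\lambda\Psi}$, with $\varphi\in C_c^\infty$ and $\Psi$ real and smooth with invertible mixed Hessian on the support of $\varphi$, has operator norm $O(\lambda^{-d/2})$. The bound is uniform under small smooth perturbations. Thus $z_1\le Ce^{-d\tau}$.
2. Since $\partial_{\xi_1}\Psi_\tau$ is bounded away from zero, the oscillating part of $\sin^2$ integrates to $o(1)$. Thus $\sum_jz_j\to c_0>0$.
3. The kernel is $Ce^\tau$-Lipschitz. Approximating it by functions constant in $\xi$ on cubes of side $ce^{-\tau}$ gives $\sum_{j>r}z_j\le c_0/4$ for some $r\le Ce^{d\tau}$.

For large $\tau$, facts 2 and 3 give $\sum_{j\le r}z_j\ge c_0/2$. By fact 1, the first $j_0=\lfloor ce^{d\tau}\rfloor$ terms sum to at most $c_0/4$ if $c$ is small. Hence $z_{j_0}\ge c_0/(4r)$, and

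$$\lambda_{j_0}(T_{\boldsymbol\Gamma})\ge c\,\tau^{-1}e^{-(d+2+1/s)\tau}=j_0^{-\alpha-o(1)}.$$

Every large integer equals $j_0$ for some $\tau$, which completes the proof. ∎
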